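# Optimally Stable Balancing Weights for Differentially Private Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity weights are chosen from covariates and treatment assignments, before any outcome is examined. Because they all come from one fit, a single record can move every weight, and private weighting methods usually pay to release that fit. We ask how stable outcome-free weights can be, and what privacy must cost when they are kept secret. For a logistic propensity model with $d$ arbitrary features, we construct weights whose treatment effect estimate has sensitivity $\sqrt d/n$, up to logarithms, on every database. The weights are computed by convex programs and require no curvature or interiority condition. We prove a matching lower bound for all private estimators whose mean is affine in the outcomes. For $d\le n^{1/3}$, the minimax mean squared error of private weighting is therefore $\min\{1,\,1/n+d/(n\epsilon)^2\}$, up to logarithms. The factor $d$ is a price of choosing weights without outcomes: we exhibit a model in which an outcome-adjusted estimator avoids it.

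## 1 Introduction

Weighting is attractive in observational studies because it separates design from analysis. The weights depend only on covariates and treatment assignments, so they cannot be tuned toward a preferred conclusion (Rubin, 2008), and one set serves every outcome. Without a privacy constraint this separation can be free, since suitably estimated propensity weights are semiparametrically efficient (Hirano et al., 2003).

Differential privacy (DP) limits the influence of each record, and fitted weights spread that influence across the sample. Ohnishi and Awan (2024) address this by releasing a private version of the covariate balancing scoring rule (CBSR) fit of Zhao (2019) and weighting with the released parameter. Under curvature and interiority conditions, their estimator is rate optimal in fixed dimension. For $d$ orthonormal features with envelope of order $\sqrt d$, their bound on the privacy error is of order $d^{3/2}/(n\epsilon)$.

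Only the effect estimate has to be published, however, and the curator may compute secret weights in any way. How insensitive can accurate outcome-free weights be? Does separating design from analysis remain free under privacy? We answer both questions up to logarithmic factors.

First, we construct weights with global sensitivity $\sqrt d/n$. Ordinary CBSR can have sensitivity of order $n^{-1/2}$ with a single feature. Our weights essentially coincide with exactly balancing CBSR weights on well-conditioned databases, where they reduce the bound on the privacy error from $d^{3/2}/(n\epsilon)$ to $\sqrt d/(n\epsilon)$. They also remain accurate under every covariate distribution. The main tool is a convex program that caps leverages and whose solution changes little, in $\ell_1$ norm, when one record is replaced.

Second, we show that no weighting estimator has a smaller privacy error in the worst case. The bound allows the weights to be secret, random, negative or unbounded. It already holds for independent binary covariates.

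Finally, we show that an estimator using an outcome regression avoids the factor $\sqrt d$ in that same example. Outcome-free design therefore has a polynomial cost under privacy.

Section 2 fixes the setting, Section 3 presents the construction and results, and Section 4 discusses their limits. All proofs appear in the supplement.

### 1.1 Current Literature

Lee et al. (2019), Ohnishi and Awan (2024) and Stewardson et al. (2026) privatize a propensity model and then weight or stratify with it. Guha and Reiter (2025) and Lebeda et al. (2025) average nonprivate fits over disjoint subsamples, so their sensitivity is governed by the number of subsamples. Lee and Chen (2026) are closest to our setting. They keep the weights confidential, calibrate noise to the change in the weights between adjacent databases, and bound that change for three standard weighting schemes. Drechsler and Bailie (2024) raise the corresponding difficulty for survey weights. These works concern given schemes, whereas we optimize over all schemes. Asi et al. (2025) release one functional of an M-estimator under approximate DP after privately certifying its curvature.

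Our construction draws on several earlier ideas. Cohen et al. (2015) showed that all leverages can be capped at $\kappa$ by downweighting at most $d/\kappa$ rows. Brown et al. (2023, 2024) developed stable leverage filters for private mean estimation and least squares. Their accuracy guarantees concern data without high-leverage rows, and their algorithms may otherwise abort, while we must weight such rows accurately. Our log-determinant program is a penalized relative of the scaling of Forster (2002), and its analysis uses the link between order preservation and $\ell_1$ contraction (Crandall and Tartar, 1980). The lower bound adapts fingerprinting (Bun et al., 2014) in the score form of Cai et al. (2023). That method normally attacks a released vector. Here only a scalar is released, and linearity in the outcomes supplies the vector.

## 2 Preliminaries

### 2.1 Notation and Causal Estimand

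The database $D$ contains $n$ records $(X_i,Z_i,Y_i)\in\mathcal X\times\{0,1\}\times[0,1]$, with $Y_i=Y_i(Z_i)$. The target is the average treatment effect $\tau=\mathrm E\{Y(1)-Y(0)\}$. For a public feature map $\phi:\mathcal X\to\mathbb R^d$, write $\phi_i=\phi(X_i)$ and $e_\theta(x)=[1+\exp\{-\theta^\top\phi(x)\}]^{-1}$. Fix $0<\eta<1/2$ and let $R=\log\{(1-\eta)/\eta\}$.

**Assumption 1 (Public domain).** The public set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $|\theta^\top\phi(x)|\le R$ on $\Theta\times\mathcal X$.

Let $\mathcal P$ contain all laws with potential outcomes in $[0,1]$, unconfounded treatment, and propensity score $e_{\theta_0}$ for some $\theta_0\in\Theta$. Risks are computed under iid sampling. This is the class of Ohnishi and Awan (2024) with their Gram-matrix and interior-ball conditions removed.

Throughout, Assumption 1 holds, $n\ge3$, $d\le n$ and $0<\epsilon\le1$. Positive constants $c,C$ depend only on $\eta$. We write $\|v\|_A=(v^\top Av)^{1/2}$, let $\operatorname{clip}_b$ denote projection onto $[-b,b]$, and set
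$$L=1+2\log\{n(1+R)\}.$$

### 2.2 Covariate Balancing Weights

For log odds $f$, the CBSR loss for $\tau$ and its derivatives are
$$
\begin{aligned}
\ell(f,z)&=z\{\exp(-f)-f\}+(1-z)\{\exp(f)+f\},\\
\omega(f,z)=-\partial_f\ell&=z\{1+\exp(-f)\}-(1-z)\{1+\exp(f)\},\\
\psi(f,z)=\partial_f^2\ell&=z\exp(-f)+(1-z)\exp(f).
\end{aligned}
$$
Thus $\omega$ is the signed inverse propensity weight. A stationary point $\theta_{\rm cb}$ of the empirical loss balances the features exactly:
$$\sum_i\omega(\theta_{\rm cb}^\top\phi_i,Z_i)\phi_i=0.\tag{1}$$
At the true log odds $f=\theta_0^\top\phi(X)$,
$$\mathrm E\{\omega(f,Z)\mid X\}=0,\qquad \mathrm E\{\psi(f,Z)\mid X\}=1,\qquad \mathrm E\{\omega(f,Z)Y\}=\tau.\tag{2}$$

### 2.3 Differential Privacy and Weighting Estimators

Databases are adjacent if they differ in one record. An estimator is $\epsilon$-DP if its output probabilities on adjacent databases differ by at most a factor $\exp(\epsilon)$. The sensitivity of a statistic is its largest change between adjacent databases. Adding Laplace noise of scale $\Delta/\epsilon$ to a statistic with sensitivity at most $\Delta$ gives $\epsilon$-DP. The same holds coordinatewise for vectors, with sensitivity measured in $\ell_1$ (Dwork and Roth, 2014).

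**Definition 1 (Weighting estimator).** A randomized estimator $T$ is a weighting estimator if, on every database, it is integrable and
$$\mathrm E(T\mid D)=W_0+\frac1n\sum_{i=1}^nW_iY_i,$$
where $W_0,\ldots,W_n$ are functions of $(X_{1:n},Z_{1:n})$.

Random weights are covered by taking $W_i$ to be their mean. The distribution of centered noise may even depend on the outcomes. The class contains private inverse probability weighting and, before clipping, the noisy Hájek estimator of Ohnishi and Awan (2024).

## 3 Methodologies

### 3.1 Overview of the Stable Weights

Ordinary CBSR is unstable even when $d=1$. Take $\phi(x)=x$ on $[0,1]$, $\Theta=[-R,R]$ and $n$ odd. Place $n-1$ units at $x=n^{-1/2}$, half of them treated, and one treated unit at $x=1$. The loss is $(n-1)\cosh(\theta/\sqrt n)+\exp(-\theta)-\theta$, and its minimizer over $\Theta$ is at least $\min(1,R)$. Switching the last assignment reverses the sign of the minimizer. If $Y_i=Z_i$ for $i<n$ and $Y_n=0$, the weighted estimate moves by at least $cn^{-1/2}$.

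The cause is leverage. When all leverages are at most $\kappa$, one record moves the fitted values by about $\sqrt\kappa$ in Euclidean norm, and hence by about $\sqrt{m\kappa}$ in total over any $m$ units. We enforce the cap by downweighting at most $d/\kappa$ units. Those units still need accurate weights, so we pass them to a second fit with cap $2\kappa$, and continue in this way. A fit with cap $\kappa$ then serves at most $2d/\kappa$ units and contributes about $\sqrt d$ to the total change. Constraining the fits to $\Theta$ introduces bias, which a final scoring step corrects.

### 3.2 Private Point Estimator

John's theorem, applied to the convex hull of $\Theta\cup(-\Theta)$, gives public coordinates in which
$$\|\theta\|_2\le1\quad(\theta\in\Theta),\qquad\|\phi(x)\|_2^2\le R^2d\quad(x\in\mathcal X).$$
The algorithm and its analysis use these coordinates.

#### 3.2.1 Stable Leverage Caps

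For $t\in[0,\infty)^n$, define case weights, a Gram matrix and leverages by
$$u_i=\exp(-t_i),\qquad A=\frac1nI+\sum_iu_i\phi_i\phi_i^\top,\qquad h_i=u_i\phi_i^\top A^{-1}\phi_i.$$
Given $\kappa\ge d/n$, we solve
$$\min_{t\in[0,\infty)^n}\ \log\det A+\kappa\sum_i\left(t_i+\tfrac12t_i^2\right).\tag{3}$$

**Lemma 1 (Stable leverage caps).** Program (3) is strongly convex, and its solution has the following properties.

(i) Every $h_i$ is at most $L\kappa$. If $t_i>0$, then $h_i>\kappa$, and there are at most $d/\kappa$ such units.

(ii) Each $t_i$ is nonincreasing in $\kappa$.

(iii) If replacing record $k$ changes the solution from $t$ to $t'$, then $\sum_{i\ne k}|t_i-t_i'|\le2L$.

Part (iii) rules out cascades in which downweighting one unit exposes many others. The proof is in Appendix A.

#### 3.2.2 Layered Propensity Score Estimation

Let $\kappa_j=2^jd/n$, and let $J$ be the number of indices $j\ge1$ with $\kappa_j\le1/(6L^2)$. Sums over $j$ run from $1$ to $J$.

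**Algorithm 1 (Private weighting with stable weights).**

1. For each $j$, solve (3) with $\kappa=\kappa_j$ to obtain $t_{ij}$, $u_{ij}$ and $A_j$. Put $q_{i0}=1$ and $q_{ij}=\min(1,t_{ij})$. The share of unit $i$ served by fit $j$ is $p_{ij}=q_{i,j-1}-q_{ij}$.
2. Let $\bar\theta_j$ minimize over $\Theta$ the objective
$$G_j(\theta)=\sum_iu_{ij}\,\ell(\theta^\top\phi_i,Z_i)+\frac{\|\theta\|_2^2}{2n}.$$
3. Form pilot log odds $\bar f_i=\sum_jp_{ij}\bar\theta_j^\top\phi_i$ and working responses $\zeta_i=\bar f_i+\omega(\bar f_i,Z_i)$.
4. Take the truncated scoring step $\hat\theta_j=\bar\theta_j+\beta_j$, where
$$s_j=\sum_iu_{ij}(\zeta_i-\bar\theta_j^\top\phi_i)\phi_i,\qquad \beta_j=\frac{A_j^{-1}s_j}{\max\{1,\sqrt{\kappa_j}\,\|s_j\|_{A_j^{-1}}\}}.$$
5. Set $\hat f_i=\sum_jp_{ij}\hat\theta_j^\top\phi_i$, $\ W_i=\omega(\operatorname{clip}_{R+1}\hat f_i,Z_i)$ and $\hat\tau=n^{-1}\sum_iW_iY_i$.
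6. Release only $\tilde\tau=\hat\tau+\operatorname{Lap}(0,\Delta_n/\epsilon)$, with $\Delta_n$ from Theorem 3.1.

### 3.3 Theoretical Guarantees

#### 3.3.1 Sensitivity and Covariate Balance

**Theorem 3.1 (Global sensitivity).** For all databases differing only in record $k$,
$$\frac1n\Big\{\sum_{i\ne k}|W_i-W_i'|+|W_k|+|W_k'|\Big\}\le\Delta_n:=\frac{CL^{7/2}\sqrt d}{n}.$$
Hence $\hat\tau$ has sensitivity at most $\Delta_n$, and $\tilde\tau$ is an $\epsilon$-DP weighting estimator.

On well-conditioned data, the construction leaves the CBSR weights almost unchanged. This does not require a correct propensity model.

**Proposition 1 (Balance and conditional privacy cost).** Suppose that $n\ge12L^2d$, that $\phi_i^\top(\sum_l\phi_l\phi_l^\top)^{-1}\phi_i\le2d/n$ for all $i$, and that (1) has a solution $\theta_{\rm cb}\in\Theta$. Then
$$\sum_i|W_i-\omega(\theta_{\rm cb}^\top\phi_i,Z_i)|\le C.$$
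Consequently $|n^{-1}\sum_iW_ig(X_i)|\le C\|g\|_\infty/n$ for every $g$ in the span of the features. With $\hat\tau_{\rm cb}=n^{-1}\sum_i\omega(\theta_{\rm cb}^\top\phi_i,Z_i)Y_i$,
$$\mathrm E\{(\tilde\tau-\hat\tau_{\rm cb})^2\mid D\}\le\frac{CL^7d}{n^2\epsilon^2}.$$

The algorithm and its upper bounds remain valid when $d$ is replaced by any larger number. The leverage threshold can thus be raised to $Kd/n$ at the cost of a factor of order $\sqrt K$ in $\Delta_n$. The proofs are in Appendix B.

#### 3.3.2 Population Risk and Minimax Optimality

**Theorem 3.2 (Upper risk bound).** For every feature map and domain satisfying Assumption 1,
$$\sup_{P\in\mathcal P}\mathrm E_P(\hat\tau-\tau)^2\le C\Big(\frac1n+\frac{L^7d^3}{n^2}\Big),\qquad \sup_{P\in\mathcal P}\mathrm E_P(\tilde\tau-\tau)^2\le C\Big(\frac1n+\frac{L^7d^3}{n^2}+\frac{L^7d}{n^2\epsilon^2}\Big).$$

The Gram matrix may be singular, and $\theta_0$ may lie on the boundary of $\Theta$. The proof is in Appendix B.3.

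For the lower bound, let $\mathcal P_{\rm cube}$ denote the following subclass of $\mathcal P$. The covariate is uniform on $\mathcal X=\{-1,1\}^d$, the feature map is $\phi(x)=x$, and $\Theta$ is the centered Euclidean ball of radius $R/\sqrt d$.

**Theorem 3.3 (Lower risk bound).**

(i) Every $\epsilon$-DP weighting estimator $T$ satisfies
$$\sup_{P\in\mathcal P_{\rm cube}}\mathrm E_P(T-\tau)^2\ge c\Big\{\frac1n+\frac{d}{(n\epsilon+d)^2\log n}\Big\}.$$

(ii) For each $n$ and $d$, there are $\mathcal X$, $\phi$ and $\Theta$ for which every $\epsilon$-DP weighting estimator satisfies
$$\sup_{P\in\mathcal P}\mathrm E_P(T-\tau)^2\ge c\Big\{\frac1n+\frac1{\log^3n}\min\Big(1,\frac d{n^2\epsilon^2}\Big)\Big\}.$$

Both examples have a known covariate distribution with identity Gram matrix, so curvature conditions cannot remove the factor $d$. Let $R^{\rm w}_{n,d,\epsilon}$ be the minimax risk over $\mathcal P$ of $\epsilon$-DP weighting estimators, maximized over the $d$-dimensional models allowed by Assumption 1.

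**Corollary 1 (Minimax rate of private weighting).** If $d\le\max(n^{1/3},1/\epsilon)$, then
$$\frac{c}{\log^3n}\le\frac{R^{\rm w}_{n,d,\epsilon}}{\min\{1,\ n^{-1}+d(n\epsilon)^{-2}\}}\le C\log^7n.$$

Ohnishi and Awan (2024) identify $\epsilon=n^{-1/2}$ as the critical budget in fixed dimension. At that budget, the risk of weighting is $d/n$ for all $d\le\sqrt n$. For $d\le n^{1/3}$, the critical budget for weighting becomes $\sqrt{d/n}$. Both statements hold up to logarithms.

**Corollary 2 (Optimal sensitivity).** Suppose outcome-free weights give a nonprivate estimator $n^{-1}\sum_iW_iY_i$ with mean squared error at most $c/(d\log n)$ throughout $\mathcal P_{\rm cube}$. Then its sensitivity is at least $cn^{-1}\sqrt{d/\log n}$.

Our weights meet this accuracy requirement when $d=o(\sqrt n/\log^2n)$. Theorem 3.1 is therefore optimal up to logarithms throughout that range. Theorem 3.3 and its corollaries are proved in Appendix C.

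### 3.4 Comparison with Outcome-Adjusted Estimation

To attribute the lower bound to weighting, we need an estimator outside Definition 1 that does better. Standard augmentation (Robins et al., 1994) suffices, with private nuisance estimates from separate subsamples as in Niu et al. (2022).

**Proposition 2 (Outcome adjustment).** If $d^3\le n\epsilon$, some $\epsilon$-DP estimator $T$ satisfies
$$\sup_{P\in\mathcal P_{\rm cube}}\mathrm E_P(T-\tau)^2\le C\Big(\frac1n+\frac{\log n}{n^2\epsilon^2}\Big).$$

The proof is in Appendix D. For example, take $\epsilon=n^{-1/2}$ and $d=\lfloor n^{1/6}\rfloor$. On $\mathcal P_{\rm cube}$, nonprivate weighting has risk $O(1/n)$ and private augmentation has risk $O(\log n/n)$. Every private weighting estimator has risk at least $cn^{-5/6}/\log n$. The loss arises from imposing privacy and outcome-free design together.

## 4 Concluding Remarks

Up to logarithms, accurate outcome-free weights can always be given sensitivity $\sqrt d/n$, and no smaller order is possible in general. This determines the minimax rate of private weighting in the range of Corollary 1.

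The results have several limits. We have not optimized constants or logarithms, or assessed finite-sample performance. In fixed dimension under their regularity conditions, the bound of Ohnishi and Awan (2024) has no logarithmic loss. We do not know whether the term $d^3/n^2$ is necessary when it dominates. The lower bound concerns pure DP and estimators before nonlinear post-processing. The laws that produce its dimension dependence have $|\tau|\le1/4$, so clipping a uniformly bounded estimator to $[-1,1]$ gains at most a constant factor on them. Finally, our rate is a worst case over feature maps, and it would be useful to know which structured bases admit more stable weights.

# Supplementary Material

## A Supporting bounds on leverage

### A.1 Proof of Lemma 1

By the Cauchy–Binet formula, $\det A$ is a nonnegative combination of exponentials of linear functions of $t$. Its logarithm is convex, so (3) is strongly convex. Since $\partial\log\det A/\partial t_i=-h_i$, the optimality conditions are
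$$h_i\le\kappa(1+t_i),\quad\text{with equality if }t_i>0.\tag{4}$$
If $t_i>0$, then $d/n\le\kappa<h_i\le\exp(-t_i)nR^2d$, so $1+t_i\le L$. Together with $\sum_ih_i\le d$, this proves (i).

The other parts rest on a comparison inequality. For any case weights $u,u'\in[0,1]^n$ on the same features,
$$\sum_{i\in\mathcal S}h_i\ge\sum_{i\in\mathcal S}h_i',\qquad\text{where }\mathcal S=\{i:u_i>u_i'\}.\tag{5}$$
To prove it, write $A=U+V$ with $U=\sum_{i\in\mathcal S}u_i\phi_i\phi_i^\top$, and similarly $A'=U'+V'$. Then $U\succeq U'$ and $0\prec V\preceq V'$. The quantity
$$\operatorname{tr}\{U(U+V)^{-1}\}=\operatorname{tr}I-\operatorname{tr}\{V(U+V)^{-1}\}$$
is nonincreasing in $V$ by the left expression and nondecreasing in $U$ by the right one. This gives (5).

For (ii), let $t'$ solve (3) with $\kappa'>\kappa$. On $\mathcal S=\{i:t_i<t_i'\}$, condition (4) gives $h_i'=\kappa'(1+t_i')>h_i$. By (5), $\mathcal S$ is empty.

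For (iii), delete record $k$ while keeping $\kappa$ and the ridge term unchanged. Let $t^\circ$ be the resulting solution, and put $u_k^\circ=h_k^\circ=0$. On $\{i\ne k:t_i>t_i^\circ\}$, condition (4) gives $h_i>h_i^\circ$. Applying (5) to $(u^\circ,u)$ shows that this set is empty.

Now let $\mathcal S=\{i:u_i>u_i^\circ\}$, which contains $k$. By (4), (5) and (i),
$$\kappa\sum_{i\ne k}|t_i^\circ-t_i|\le\sum_{i\in\mathcal S\setminus\{k\}}(h_i^\circ-h_i)\le h_k\le L\kappa.$$
The same bound holds for $t'$, with the same $t^\circ$. The triangle inequality proves (iii). ∎

### A.2 Properties of the layers

Put $n_j=2d/\kappa_j=2^{1-j}n$.

**Lemma 2.** Suppose $J\ge1$. Then $J\le L$, and the following hold.

(a) The numbers $p_{i1},\ldots,p_{iJ},q_{iJ}$ are nonnegative and sum to one. At most $12L^2d$ units have $q_{iJ}>0$.

(b) If $p_{ij}>0$, then $u_{ij}>1/3$. For every $v$,
$$\sum_ip_{ij}(v^\top\phi_i)^2\le3\|v\|_{A_j}^2,\qquad\sum_ip_{ij}|v^\top\phi_i|\le\sqrt{3n_j}\,\|v\|_{A_j}.$$

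(c) If $p_{il}>0$, then $u_{ij}\le2L\kappa_j/\kappa_l$ for every $j$.

(d) For real $x_1,\ldots,x_n$,
$$\Big\|\sum_iu_{ij}x_i\phi_i\Big\|_{A_j^{-1}}\le\min\Big\{\Big(\sum_iu_{ij}x_i^2\Big)^{1/2},\ \sqrt{L\kappa_j}\sum_i|x_i|\Big\}.$$

*Proof.* We have $J\le\log_2n\le L$ and $\kappa_J>1/(12L^2)$. Part (a) follows from Lemma 1(i) and (ii).

If $p_{ij}>0$, then $t_{ij}<1$, so $u_{ij}>1/3$. For $j\ge2$ we also have $t_{i,j-1}>0$. Thus at most $n_j$ units have $p_{ij}>0$, which is also true for $j=1$. Cauchy–Schwarz gives (b).

Part (c) is trivial for $l\le j$. For $l>j$, Lemma 1(ii) gives $A_j\preceq A_{l-1}$. Since $t_{i,l-1}>0$,
$$\kappa_l/2<\phi_i^\top A_{l-1}^{-1}\phi_i\le\phi_i^\top A_j^{-1}\phi_i\le L\kappa_j/u_{ij}.$$

The first bound in (d) follows from duality and Cauchy–Schwarz. The second uses $u_{ij}\|\phi_i\|_{A_j^{-1}}\le\sqrt{L\kappa_j}$. ∎

## B Proofs of sensitivity, balance and the upper risk bound

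If $J=0$, then $W_i=\pm2$ and $12L^2d>n$, so Theorems 3.1 and 3.2 are immediate. Assume $J\ge1$.

On $\Theta$ we have $\nabla^2G_j\succeq\exp(-R)A_j$. Constrained optimality of $\bar\theta_j$ therefore gives
$$\exp(-R)\|\theta-\bar\theta_j\|_{A_j}^2\le\nabla G_j(\theta)^\top(\theta-\bar\theta_j)\qquad(\theta\in\Theta).\tag{6}$$

### B.1 Proof of Theorem 3.1

Primes denote quantities computed after replacing record $k$.

**Case weights.** We have $u_{ij}-u_{ij}'\le u_{ij}|t_{ij}-t_{ij}'|$ and $u_{ij}\phi_i\phi_i^\top\preceq L\kappa_jA_j$. Lemma 1(iii) then gives $A_j-A_j'\preceq(2L+1)L\kappa_jA_j$. With $\rho_j=3L^2\kappa_j\le1/2$, symmetry yields
$$(1-\rho_j)A_j\preceq A_j'\preceq(1-\rho_j)^{-1}A_j.\tag{7}$$
Hence $u_{ij}\phi_i$ and $u_{ij}'\phi_i'$ both have $A_j^{-1}$-norm at most $\sqrt{2L\kappa_j}$.

Let $x_i,x_i'$ be bounded by $C$, with $x_i=x_i'$ for $i\ne k$. Since $|u_{ij}-u_{ij}'|\le\max(u_{ij},u_{ij}')|t_{ij}-t_{ij}'|$, Lemma 1(iii) gives
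$$\Big\|\sum_iu_{ij}x_i\phi_i-\sum_iu_{ij}'x_i'\phi_i'\Big\|_{A_j^{-1}}\le CL^{3/2}\sqrt{\kappa_j}.\tag{8}$$
It also gives
$$\sum_j\sum_{i\ne k}|p_{ij}-p_{ij}'|\le4L^2.\tag{9}$$

**Pilot fits.** Apply (6) at $\theta=\bar\theta_j'$. Optimality for the other database gives $\nabla G_j'(\bar\theta_j')^\top(\bar\theta_j'-\bar\theta_j)\le0$, and (8) bounds $\nabla G_j(\bar\theta_j')-\nabla G_j'(\bar\theta_j')$. Therefore
$$\|\bar\theta_j-\bar\theta_j'\|_{A_j}\le CL^{3/2}\sqrt{\kappa_j}.\tag{10}$$

**Scores.** Since $|\bar f_i|,|\bar f_i'|\le R$, for $i\ne k$ we can write $\zeta_i-\zeta_i'=x_i+y_i$, where
$$|x_i|\le C\sum_lp_{il}|(\bar\theta_l-\bar\theta_l')^\top\phi_i|,\qquad|y_i|\le C\sum_l|p_{il}-p_{il}'|.$$
Jensen's inequality, Lemma 2(b) and (c), and (10) give
$$\sum_{i\ne k}u_{ij}x_i^2\le C\sum_l\frac{L\kappa_j}{\kappa_l}\|\bar\theta_l-\bar\theta_l'\|_{A_l}^2\le CL^5\kappa_j.$$
Apply the first bound of Lemma 2(d) to $x$, and the second to $y$ using (9). This yields
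$$\Big\|\sum_{i\ne k}u_{ij}(\zeta_i-\zeta_i')\phi_i\Big\|_{A_j^{-1}}\le CL^{5/2}\sqrt{\kappa_j}.$$

To pass from $s_j$ to $s_j'$, first replace $\zeta_i$ by $\zeta_i'$ and $\bar\theta_j$ by $\bar\theta_j'$ in the terms with $i\ne k$. The last display and (10) control these changes. Then replace the case weights and the $k$th term. The residuals are bounded, so (8) applies. Altogether,
$$\|s_j-s_j'\|_{A_j^{-1}}\le CL^{5/2}\sqrt{\kappa_j}.\tag{11}$$

**Scoring steps.** Write $\beta(A,s)$ for the expression in step 4. For fixed $A$, it is the projection of $A^{-1}s$ onto the centered $\|\cdot\|_A$-ball of radius $\kappa_j^{-1/2}$. It is thus 1-Lipschitz from $\|\cdot\|_{A^{-1}}$ to $\|\cdot\|_A$.

For fixed $s$, choose coordinates with $A_j=I$. By (7), $(A_j')^{-1}$ is within $C\rho_j$ of $I$, and the ratio of the two denominators is within $C\rho_j$ of one. Hence
$$\|\beta(A_j',s)-\beta(A_j,s)\|_{A_j}\le C\rho_j\|\beta(A_j,s)\|_{A_j}\le CL^2\sqrt{\kappa_j}.$$
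Combining these facts with (7), (10) and (11) gives $\|\hat\theta_j-\hat\theta_j'\|_{A_j}\le CL^{5/2}\sqrt{\kappa_j}$.

**Final weights.** Suppose $i\ne k$ and $p_{ij}\ne p_{ij}'$. Then $\max(u_{ij},u_{ij}')>1/3$, so $\phi_i^\top(A_j')^{-1}\phi_i\le6L\kappa_j$ and $|\hat\theta_j'^{\top}\phi_i|\le R+\sqrt{6L}$. Lemma 2(b), (9) and $n_j\kappa_j=2d$ now give
$$\sum_{i\ne k}|\hat f_i-\hat f_i'|\le\sum_j\sqrt{3n_j}\,\|\hat\theta_j-\hat\theta_j'\|_{A_j}+CL^{5/2}\le CL^{7/2}\sqrt d.$$
The map $f\mapsto\omega(\operatorname{clip}_{R+1}f,z)$ is bounded and Lipschitz, which proves the stated inequality. The sensitivity bound follows because $Y_i\in[0,1]$. ∎

### B.2 Proof of Proposition 1

The vector $t=0$ satisfies (4) at every level. Thus $u_{i1}=p_{i1}=1$, and only the first fit is used. By (1), $\nabla G_1(\theta_{\rm cb})=\theta_{\rm cb}/n$, whose $A_1^{-1}$-norm is at most $n^{-1/2}$. Inequality (6) gives $\|\bar\theta_1-\theta_{\rm cb}\|_{A_1}\le Cn^{-1/2}$. Using (1) again,
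$$s_1=\sum_i\{\omega(\bar\theta_1^\top\phi_i,Z_i)-\omega(\theta_{\rm cb}^\top\phi_i,Z_i)\}\phi_i,$$
so Lemma 2(d) gives $\|\beta_1\|_{A_1}\le Cn^{-1/2}$. By Lemma 2(b), $\sum_i|\hat f_i-\theta_{\rm cb}^\top\phi_i|\le C$. This proves the first claim, and the others follow from (1) and the Laplace variance. ∎

### B.3 Proof of Theorem 3.2

Condition on $X_{1:n}$, which fixes $u_{ij}$, $p_{ij}$ and $A_j$. Write $U=O_*(a)$ if every conditional $L^q$ norm of $U$ is at most $a$ times a constant depending only on $q$ and $\eta$. Such bounds add and multiply by the Minkowski and Hölder inequalities.

If the $\xi_i$ are conditionally independent and centered, with $|\xi_i|\le Ku_{ij}$, then
$$\Big\|\sum_i\xi_i\phi_i\Big\|_{A_j^{-1}}=O_*(K\sqrt d).\tag{12}$$
Indeed, $\sum_iu_{ij}^2\|\phi_i\|_{A_j^{-1}}^2\le d$. This bounds the second moment, and the bounded differences inequality bounds the tails.

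Let $f_i=\theta_0^\top\phi_i$, $\omega_i=\omega(f_i,Z_i)$ and $\psi_i=\psi(f_i,Z_i)$.

**Pilot error.** Equations (2), (6) and (12) give $\|\bar\theta_j-\theta_0\|_{A_j}=O_*(\sqrt d)$. Put
$$\bar\delta_i=\bar f_i-f_i=\sum_jp_{ij}(\bar\theta_j-\theta_0)^\top\phi_i-q_{iJ}f_i.\tag{13}$$
Jensen's inequality and Lemma 2(a) and (b) give $\sum_i\bar\delta_i^2=O_*(L^2d)$. Since $|\bar\delta_i|\le2R$, Taylor's theorem yields
$$\zeta_i-f_i=\omega_i+(1-\psi_i)\bar\delta_i+O(\bar\delta_i^2).\tag{14}$$

**Error after the scoring step.** The untruncated step $\beta_j^\circ=A_j^{-1}s_j$ satisfies the identity
$$\bar\theta_j+\beta_j^\circ-\theta_0=A_j^{-1}\Big\{\sum_iu_{ij}(\zeta_i-f_i)\phi_i+\frac{\bar\theta_j-\theta_0}n\Big\}.\tag{15}$$
By (12), (14) and Lemma 2(d), both $\|\beta_j^\circ\|_{A_j}$ and $\|\hat\theta_j-\theta_0\|_{A_j}$ are $O_*(L\sqrt d)$. As for the pilot, $\hat\delta_i=\hat f_i-f_i$ then satisfies $\sum_i\hat\delta_i^2=O_*(L^3d)$. Moreover,
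$$\|\beta_j-\beta_j^\circ\|_{A_j}=(\|\beta_j^\circ\|_{A_j}-\kappa_j^{-1/2})_+\le\sqrt{\kappa_j}\,\|\beta_j^\circ\|_{A_j}^2.\tag{16}$$

**Linearization.** The clipped weight function is bounded, and it is smooth within distance one of $f_i$. Hence $W_i=\omega_i-\psi_i\hat\delta_i+O(\hat\delta_i^2)$ for every value of $\hat\delta_i$.

Let $\mu_i=\mathrm E(\psi_iY_i\mid X_i)\in[0,1]$ and $a_j=\sum_ip_{ij}\mu_i\phi_i$. Lemma 2(b) gives $\|a_j\|_{A_j^{-1}}\le\sqrt{3n_j}$. Expand $\hat\delta_i$ as in (13), and apply (12) to $\xi_i=p_{ij}(\psi_iY_i-\mu_i)$, using $p_{ij}\le3u_{ij}$. We obtain
$$n\hat\tau=\sum_i\omega_iY_i-\sum_ja_j^\top(\hat\theta_j-\theta_0)+O_*(L^3d).$$
By (16), replacing $\beta_j$ by $\beta_j^\circ$ changes the second sum by $O_*(L^3d^{3/2})$. The last term in (15) contributes at most $C$ per layer. Therefore
$$n\hat\tau=\sum_i\omega_iY_i-\sum_ib_i(\zeta_i-f_i)+O_*(L^3d^{3/2}),\qquad b_i=\sum_ju_{ij}\phi_i^\top A_j^{-1}a_j.$$
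The vector $b$ depends only on $X_{1:n}$ and satisfies
$$\|b\|_2\le\sum_j\sqrt{3n_j}\le C\sqrt n,\qquad\|b\|_\infty\le\sum_j\sqrt{3L\kappa_jn_j}\le CL^{3/2}\sqrt d.$$

**Remainders.** Substitute (14). Its quadratic term contributes at most $C\|b\|_\infty\sum_i\bar\delta_i^2=O_*(L^{7/2}d^{3/2})$. For the middle term, (13) gives
$$\Big|\sum_ib_i(1-\psi_i)\bar\delta_i\Big|\le\sum_j\|\bar\theta_j-\theta_0\|_{A_j}\Big\|\sum_ib_i(1-\psi_i)p_{ij}\phi_i\Big\|_{A_j^{-1}}+CL^2d\|b\|_\infty.$$
By (2) and (12), this is also $O_*(L^{7/2}d^{3/2})$. We conclude that
$$n\hat\tau=\sum_i\omega_iY_i-\sum_ib_i\omega_i+O_*(L^{7/2}d^{3/2}).$$
Unconditionally, the first sum has bounded iid terms with mean $\tau$. The second is conditionally centered with variance at most $Cn$. This proves the first risk bound. Adding the Laplace variance $2\Delta_n^2/\epsilon^2$ proves the second. ∎

## C Proofs of the lower bound and minimax optimality

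Let $m=\lceil4\log n\rceil$ and $B=3\sqrt{2m}$. Call a distribution $\pi$ on $\{-1,1\}^d$ *admissible* if it is invariant under $x\mapsto-x$ and has the same moments as the uniform distribution up to degree $2m$. For such $\pi$, Khintchine's inequality gives $\mathrm E(v^\top X)^{2m}\le(2m)^m\|v\|_2^{2m}$. Hence
$$\pi\{|v^\top X|>B\|v\|_2\}\le9^{-m}\le n^{-8}.\tag{17}$$

**Lemma 3.** Let $d>B^2$, let $\pi$ be admissible with support $\mathcal X$, and let $\phi(x)=x$. Suppose $\Theta$ is symmetric and contains the centered ball of radius $R/\sqrt d$. Suppose also that $N(0,\sigma^2I)$ gives $\Theta/2$ probability at least $1/2$, where $0<\sigma\le R$. For an $\epsilon$-DP weighting estimator, let $r^2$ be its maximal risk over laws in $\mathcal P$ with covariate distribution $\pi$. Then
$$r\ge\min\Big\{\frac1{32},\ \frac{\sqrt d}{12B(n\epsilon+10/\sigma)}\Big\}.$$

*Proof.* Assume $r\le1/32$. For $g:\mathcal X\to\mathbb R$, write $\pi g=\int g\,d\pi$ and define
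$$S(g)=\frac1n\sum_iW_iZ_ig(X_i),\qquad N=\frac1n\sum_i|W_i|Z_i.$$
Let $\mathrm E_\theta$ denote expectation under covariate law $\pi$ and propensity $e_\theta$, with $\theta\in\Theta$.

**Consequences of accuracy.** For $\|g\|_\infty\le1$, consider the two outcome laws with $Y(0)=1/2$ and $Y(1)=1/2\pm g(X)/4$. Their targets differ by $\pi g/2$. For the same covariates and assignments, the conditional means of $T$ differ by $S(g)/2$. Each bias is at most $r$, so by homogeneity
$$|\mathrm E_\theta S(g)-\pi g|\le4r\|g\|_\infty.\tag{18}$$

Next let $Y(0)=1/2$ and $Y(1)=1/2\pm1/4$ with an independent fair sign. Given covariates and assignments, the variance of $\mathrm E(T\mid D)$ is $\sum_iW_i^2Z_i/(16n^2)$. Its expectation is at most $r^2$, so $\mathrm E_\theta N^2\le16nr^2$. Thus
$$\mathrm E_\theta(N1_{\mathcal E})\le4rn^{-3}\quad\text{whenever }\Pr\nolimits_\theta(\mathcal E)\le n^{-7}.\tag{19}$$

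**A consequence of privacy.** Fix one of the outcome laws associated with $\pm g$, and let $Q$ be the law of $T$ under iid sampling. Let $Q_z$ be its law conditional on $(X_i,Z_i)=(x,z)$. Privacy implies $\exp(-\epsilon)\le dQ_z/dQ\le\exp(\epsilon)$. Therefore
$$|\mathrm E_{Q_1}T-\mathrm E_{Q_0}T|\le2\sinh(\epsilon)\,\mathrm E_Q|T-\tau|\le3\epsilon r.$$
Subtracting the two outcome laws shows that $\mathrm E_\theta\{S(g)\mid X_i=x,Z_i=z\}$ changes by at most $12\epsilon r$ as $z$ changes. Since $e_\theta(1-e_\theta)\le1/4$, for every fixed $x$ and $g$,
$$\big|\mathrm E_\theta[\{Z_i-e_\theta(x)\}S(g)\mid X_i=x]\big|\le3\epsilon r\|g\|_\infty.\tag{20}$$

**The weighted covariate mean is small.** Define $M(\theta)=\mathrm E_\theta S(\phi)\in\mathbb R^d$ coordinatewise. It is smooth because $\mathcal X$ is finite. For a unit vector $v$, let $g(x)=v^\top x\,1\{|v^\top x|\le B\}$. Symmetry gives $\pi g=0$. By (17), $v^\top S(\phi)=S(g)$ outside an event of probability at most $n^{-7}$, and the difference never exceeds $\sqrt dN$. Equations (18) and (19) give
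$$\|M(\theta)\|_2\le5Br\qquad(\theta\in\Theta).\tag{21}$$

**Its divergence is large.** Differentiating the likelihood gives
$$\operatorname{div}M(\theta)=\sum_i\mathrm E_\theta[\{Z_i-e_\theta(X_i)\}X_i^\top S(\phi)].$$
Put $g_x(x')=x^\top x'\,1\{|x^\top x'|\le B\sqrt d\}$. Because $d>B^2$, we have $g_x(x)=0$. Therefore
$$X_i^\top S(\phi)=\frac dnW_iZ_i+S(g_{X_i})+\xi_i,$$
where $|\xi_i|\le dN$ and, by (17), $\Pr_\theta(\xi_i\ne0)\le n^{-7}$.

The first terms contribute $d\,\mathrm E_\theta S(1-e_\theta)$ to the divergence. Symmetry gives $\pi(1-e_\theta)=1/2$, so by (18) this is at least $d(1/2-4r)$. For the second terms, condition on $X_i=x$ and apply (20) to $g_x$. For the last terms, apply (19). We obtain
$$\operatorname{div}M(\theta)\ge d\Big(\frac12-8r\Big)-3Bn\epsilon r\sqrt d\ge\frac d4-3Bn\epsilon r\sqrt d.\tag{22}$$

**Integration by parts.** Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. It is $\sqrt d/R$-Lipschitz. Let $\lambda$ be the $N(0,\sigma^2I)$ density multiplied by $\min\{1,(2-2\|\theta\|_\Theta)_+\}$. Then $\lambda$ is Lipschitz and supported in $\Theta$, with
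$$\int\lambda\ge\frac12,\qquad\int\|\nabla\lambda\|_2\le\frac{\sqrt d}\sigma+\frac{2\sqrt d}R\le\frac{3\sqrt d}\sigma.$$
By (21),
$$\int\lambda\operatorname{div}M=-\int M^\top\nabla\lambda\le15Br\sqrt d/\sigma.$$
Comparing with (22) gives $d/4\le3Br\sqrt d\,(n\epsilon+10/\sigma)$, as required. ∎

### C.1 Proof of Theorem 3.3

Ohnishi and Awan (2024, Theorem 3.2(ii) and its proof) show that every $\epsilon$-DP estimator has maximal risk at least
$$\max\Big\{\frac1{256n},\ \frac3{32}\min\Big(1,\frac1{n^2\epsilon^2}\Big)\Big\}$$
over laws with a fixed covariate distribution and $\theta_0=0$. This supplies the $1/n$ terms. It also proves both parts when $d\le B^2\le C\log n$. Assume from now on that $d>B^2$.

For (i), take $\pi$ uniform and $\sigma=R/(3d)$. By Markov's inequality, the Gaussian probability of $\Theta/2$ is at least $5/9$. Lemma 3 gives the claim.

For (ii), there are at most $(d+1)^{2m}$ multilinear monomials of degree at most $2m$. Carathéodory's theorem, followed by symmetrization, gives an admissible $\pi$ whose support satisfies $|\mathcal X|\le2(d+1)^{2m}$. Take
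$$\Theta=\Big\{\theta:\max_{x\in\mathcal X}|\theta^\top x|\le R\Big\},\qquad\sigma=\frac R{\sqrt{8d\log(4|\mathcal X|)}}.$$
The set $\Theta$ contains the required ball, and it is compact because $\mathrm E_\pi XX^\top=I$. A Gaussian union bound gives $\Theta/2$ probability at least $1/2$. Since $1/\sigma\le C\sqrt d\log n$, Lemma 3 yields
$$r\ge c\min\Big\{\frac{\sqrt d}{n\epsilon\sqrt{\log n}},\ \frac1{\log^{3/2}n}\Big\},$$
which proves (ii). ∎

### C.2 Proofs of Corollaries 1 and 2

If $d\le\max(n^{1/3},1/\epsilon)$, then $d^3/n^2\le1/n+d/(n\epsilon)^2$. Corollary 1 follows from Theorems 3.2 and 3.3(ii), together with the weighting estimator $T=0$, whose risk is at most one.

For Corollary 2, let the estimator have maximal risk $r_0^2$ and finite sensitivity $\Delta$. Add Laplace noise with budget $\epsilon=d/n$. Theorem 3.3(i) gives
$$r_0^2+\frac{2n^2\Delta^2}{d^2}\ge\frac{c_0}{d\log n}$$
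for some $c_0>0$ depending only on $\eta$. If $r_0^2\le c_0/(2d\log n)$, then $\Delta^2\ge c_0d/(4n^2\log n)$. ∎

## D Proof of Proposition 2

Split the sample into three parts of size at least $\lfloor n/3\rfloor$. From each part, release one average by the Laplace mechanism with budget $\epsilon$. Each average depends on the other parts only through earlier releases, so the procedure is $\epsilon$-DP.

Put $\delta^2=d/n+d^3/(n\epsilon)^2$. For $d$-vectors with coordinates bounded by $C$, such a release estimates the population mean with a Euclidean error whose fourth moment is at most $C\delta^4$.

From the first part, release the average of $(2Z-1)X$. Its mean is $F(\theta_0)$, where $F(\theta)=\mathrm E\{\tanh(\theta^\top X/2)X\}$ is known. On $\Theta$, the Jacobian of $F$ is symmetric and at least $cI$. Choose $\tilde\theta\in\Theta$ so that $F(\tilde\theta)$ is nearest to the release. Then $\mathrm E\|\tilde\theta-\theta_0\|_2^4\le C\delta^4$.

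Let $v(\theta)=\mathrm E\{\psi(\theta^\top X,Z)YX\}$. Since $\mathrm EXX^\top=I$, this map is $C$-Lipschitz on $\Theta$, and (2) gives $\|v(\theta_0)\|_2\le1$. From the second part, release the average of $\psi(\tilde\theta^\top X,Z)YX$ and project it onto the unit ball. The result $\tilde v$ satisfies $\mathrm E\|\tilde v-v(\theta_0)\|_2^4\le C\delta^4$.

Let $T$ be the noisy average, over the third part, of
$$\omega(\tilde\theta^\top X,Z)\{Y-\operatorname{clip}_B(\tilde v^\top X)\}.$$
Given $(\tilde\theta,\tilde v)$, its variance is at most $C\{1/n+B^2/(n\epsilon)^2\}$. By (17) and Cauchy–Schwarz, removing the clipping changes its conditional mean by at most $Cn^{-4}$. Taylor's theorem, (2) and $\mathrm E(a^\top X)^4\le3\|a\|_2^4$ then give
$$\mathrm E(T\mid\tilde\theta,\tilde v)=\tau-(\tilde\theta-\theta_0)^\top\{v(\theta_0)-\tilde v\}+O(\|\tilde\theta-\theta_0\|_2^2+n^{-4}).$$
The risk is therefore at most $C\{1/n+B^2/(n\epsilon)^2+\delta^4\}$. Finally, $d^3\le n\epsilon$ implies $\delta^4\le2/n+2/(n\epsilon)^2$. ∎
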